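# Choice Bandits with Menu Constraints: √T Regret under Markov Chain Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a choice bandit, the learner shows a menu of at most $k$ out of $n$ arms and observes which arm is chosen. Agarwal, Johnson and Agarwal showed that the best *arm* can be learned well beyond the multinomial logit (MNL) model. We study how to learn the best *menu* when rewards are known and menus are constrained, for example to contain exactly $k$ arms.

We introduce a generalized independence condition and prove that every irreducible Markov chain choice model satisfies it. Under any such model, our algorithm has regret $\tilde O(n^2\sqrt{kT})$ for arbitrary menu constraints and rewards in $[0,1]$. For the usual assortment problem, with a no-purchase option and a capacity constraint, its regret is $\tilde O(n^{3/2}\sqrt T)$. Neither bound depends on the parameters of the chain. To our knowledge, the best previous bound polynomial in $n$ for the constrained problem grew as $T^{2/3}$.

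We also prove a lower bound of $\tilde\Omega((n+k\sqrt n)\sqrt T)$ for large $n$, $3\le k\le n/2$ and $T\ge n^{25}$. In this range, the minimax assortment regret is therefore $\tilde\Theta(n^{3/2}\sqrt T)$ whenever $k=\Theta(n)$. The results are statistical: our algorithm does not run in polynomial time.

## 1 Introduction

The choice bandit problem [1] models a learner that repeatedly displays a set of up to $k$ arms and sees the one that a user selects. There are roughly $n^k$ sets, so a central question is which choice models allow regret polynomial in $n$. Agarwal, Johnson and Agarwal [1] gave a broad answer when the goal is the best single arm. Their generalized Condorcet condition (GCC) asks only that one arm be the most likely choice in every set containing it.

In that formulation, the optimal action is to display one arm. A store or a recommender system usually has several slots to fill, and its reward depends on how the displayed items substitute for one another. The GCC does not make this problem tractable, since it places no restriction on the sets that omit the best arm.

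Under MNL, the revenue-maximizing menu can be learned with regret $\tilde\Theta(\sqrt{nT})$ [2, 3]. The upper bound rests on independence of irrelevant alternatives (IIA), which rules out most patterns of substitution. A standard remedy is the *Markov chain choice model* [4], in which a user who cannot have one item moves to a substitute according to an arbitrary transition matrix. Learning this model is harder, because the learner sees only the endpoint of each walk. Moreover, the menus that reveal the transition matrix may have poor rewards, and recovering the matrix may be arbitrarily ill-conditioned.

We show that these obstacles do not prevent $\sqrt T$ regret. The proof has two main ingredients.

The first is a replacement for IIA. In a Markov chain model, each pair of arms carries a linear identity satisfied by the choice probabilities of *every* menu containing that pair. We prove that the reward of any menu is a combination of these identities with bounded coefficients, however ill-conditioned the chain is. This leads to a new class of models which, like the GCC, requires only properties attached to the optimal action.

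The second is a way to learn these identities. Both their coefficients and the choice probabilities that they multiply are unknown, so ordinary regression does not apply. We replace the choice probabilities by calibrated forecasts. Calibration forces the forecasts to obey every true identity approximately, and the algorithm never has to estimate the chain.

We complement the upper bounds with a lower bound. For large horizons it shows that Markov chain models are strictly harder than MNL, and that our assortment bound is optimal up to logarithmic factors for the worst capacity $k$.

**Related Work.** (1) The closest work is that of Li, Luo, Huang and Shi [5] on *constrained assortment learning under Markov chain models*. They estimate the chain and then commit to a menu. Under regularity conditions on the chain, their regret grows as $T^{2/3}$ up to logarithmic factors. Gallego and Lu [6] use local search for the unconstrained problem. (2) Gupta and Hsu [7] *identify the chain* from exact choice probabilities by solving linear systems. Our identities are of a similar kind, but we need a stability bound that holds uniformly over chains. (3) For a *known chain*, Désir, Goyal, Segev and Ye [8] prove that the capacity-constrained problem is APX-hard. Their approximation algorithms adjust revenues by hitting probabilities, which is related to our Lemma 1(b). (4) Yang, Ren, Dhillon and Sanghavi [9] obtain polynomial regret for *set-dependent rewards* when each optimal arm earns at least as much in other sets as in the optimal set. Markov chain models need not have this property. (5) For *adversarially changing preferences*, related problems have lower bounds exponential in the menu size [10, 11]. Our choice model is fixed. (6) We use several *existing techniques*: defensive forecasting [12], the eluder counting argument [13], optimism subject to moment conditions [14], Foster's theorem [15], comparison of a chain with its symmetrization [16], and moment-matching priors [17].

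**Organization.** Section 2 defines the problem and the new class of models. Section 3 states the lower bound, Section 4 describes the algorithm, and Section 5 states its guarantees. Section 6 lists open questions. Complete proofs follow in the supplementary material.

## 2 Problem Setup and Preliminaries

Fix $2\le k\le n$. A *menu* is a nonempty set $S\subseteq[n]$ with $|S|\le k$. An unknown choice model assigns to each menu a distribution $P_S=(P_{i|S})_i$ supported on $S$. We identify functions on $[n]$ with vectors, write $e_i$ for the $i$-th unit vector, and write $\mathbf 1$ for the all-ones vector.

On trial $t\le T$, the learner is given a nonempty family $\mathcal S_t$ of menus and rewards $r_t(S,i)\in[0,1]$. Both may depend on the past. It plays $S_t\in\mathcal S_t$, observes $y_t\sim P_{S_t}$, and earns $r_t(S_t,y_t)$. The expected reward of a menu is
$$f_t(S)=\sum_{i\in S}P_{i|S}\,r_t(S,i).$$
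The horizon $T$ is known.

**Assortment problems.** We call the problem an *assortment problem* if the following conditions hold on every trial.

- Every menu in $\mathcal S_t$ contains a fixed no-purchase arm $o$, which counts toward $k$.
- The reward $r_t(i)$ depends only on the chosen arm, and $r_t(o)=0$.
- Either $\mathcal S_t$ is closed under deleting arms other than $o$, or all arms other than $o$ have the same reward.

This covers revenue maximization with at most $k$ arms and click maximization with exactly $k$ arms.

**Markov chain choice models.** Such a model consists of an initial distribution $\lambda$ and an irreducible transition matrix $\rho$ on $[n]$. The user runs the chain from $\lambda$ and chooses the first arm of $S$ that she visits. In an assortment problem the transitions out of $o$ are never used, so irreducibility only requires that $o$ be reachable from every arm.

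Let $\tau_j\ge0$ be the hitting time of $j$. For $j\ne l$, define
$$K^{jl}(i)=\Pr(\tau_j<\tau_l\mid \text{start at } i).$$
If $j,l\in S$, the walk reaches $S$ no later than it reaches $\{j,l\}$. The strong Markov property therefore gives
$$\langle P_S,K^{jl}\rangle=P_{j|\{j,l\}}\qquad\text{for every menu } S\supseteq\{j,l\}.\tag{2.1}$$

**Example 1** (MNL). *Let $\lambda$ be positive and let every row of $\rho$ equal $\lambda$. Then $P_{i|S}=\lambda_i/\sum_{j\in S}\lambda_j$. Here $K^{jl}(i)=P_{j|\{j,l\}}$ for $i\ne j,l$, and (2.1) is exactly IIA.*

**A New Class of Choice Models.** The learner is given a collection $\mathcal B$ of $N\ge1$ subsets of arms and a number $A\ge1$. For each $B\in\mathcal B$, it is also given a subspace $E_B\subseteq\mathbb R^n$ of dimension at most $d$, where $d\ge1$. Put
$$\Psi_B=(E_B\cap[0,1]^n)\times[0,1].$$
A pair $(\psi,a)\in\Psi_B$ is an *invariant at $B$* if $\langle P_S,\psi\rangle=a$ for every menu $S\supseteq B$. The learner does not know the invariants, apart from trivial ones such as $(0,0)$. Sums over $B$ always range over members of $\mathcal B$.

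**Definition 1** (Generalized Independence Condition (GIC)). *The GIC holds if on every trial there are a maximizer $S^*$ of $f_t$ over $\mathcal S_t$, a constant $c$, and an invariant $(\psi_B,a_B)$ at each $B\subseteq S^*$, such that*
$$r_t(S^*,i)=c+\sum_{B\subseteq S^*}\psi_B(i)\quad\text{for all } i\in S^*,\qquad\qquad \sum_{B\subseteq S^*}a_B\le A.$$

Taking expectations gives $f_t(S^*)=c+\sum_{B\subseteq S^*} a_B$. Apart from the optimality of $S^*$, the condition imposes on another menu $S$ only one linear equation for each $B\subseteq S\cap S^*$.

**Lemma 1** (Markov chain models satisfy GIC). *Consider any Markov chain choice model, and take $E_B=\mathbb R^n$.*

*(a) For arbitrary menu families and rewards, the GIC holds with $\mathcal B$ the set of all pairs and $A=2(k-1)$.*

*(b) For assortment problems, it holds with $\mathcal B=\{\{j,o\}:j\ne o\}$ and $A=1$.*

*If the columns of $\rho$ lie in a known subspace of dimension $D$, then (b) also holds with known subspaces $E_B$ of dimension at most $D+2$.*

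**Regret Notion.** The learner competes with the best available menu on each trial:
$$R(T)=\sum_{t=1}^T\Big(\max_{S\in\mathcal S_t}f_t(S)-f_t(S_t)\Big).$$

## 3 A Lower Bound

The lower bound already holds for click maximization over a fixed family of menus.

**Theorem 1.** *There are universal constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $3\le k\le n/2$ and $T\ge n^{25}$. Give $o$ reward $0$ and every other arm reward $1$. Allow either all menus containing $o$, or all such menus of size exactly $k$. Then for every algorithm there is a Markov chain choice model under which*
$$\mathbf E[R(T)]\ge c_0\left(n+\frac{k\sqrt n}{\log^3n}\right)\sqrt T.$$

**Discussion.** The first term exceeds the MNL rate by a factor of $\sqrt n$, even when only two products can be shown. The second term is $\tilde\Omega(n^{3/2}\sqrt T)$ when $k=\Theta(n)$. We have not optimized the requirement on $T$.

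The hard instances contain $\Theta(n)$ nearly perfect substitutes, exactly one of which belongs in a good menu. Each substitute interacts in its own unknown way with the other displayed arms, and the learner observes only the sum of these interactions.

## 4 Algorithm

Our algorithm, Optimism with Calibrated Forecasts (OCF), first selects a menu $S_t$ and then issues a forecast $z_t$, which is a distribution on $S_t$. The forecasts serve as the data from which invariants are learned.

**Confidence sets.** Let $h(a,b)=(\sqrt a-\sqrt b)^2$. Given $\delta\in(0,1)$, set
$$w_{\rm inv}=\frac1{2N(3T)^{d+1}},\qquad w_{\rm rew}=\frac1{2^{n+1}T},\qquad \beta=32\log\frac1{w_{\rm inv}}+16\log\frac1\delta+12.$$
The plausible invariants at $B$ before trial $t$ are
$$\mathcal C_{t,B}=\Big\{(\psi,a)\in\Psi_B:\sum_{s<t:\,B\subseteq S_s}h\big(a,\langle z_s,\psi\rangle\big)\le\beta\Big\}.$$

**Tests.** Forecasts are checked by finitely many tests. On trial $t$, a test $g$ has a multiplier $\mu_{t,g}(z,i)$ that depends on the forecast $z$ and the outcome $i\in S_t$. Write $\bar r_t=r_t(S_t,\cdot)$.

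For each $B$, fix a $1/T$-net of $\Psi_B$ in the sup norm, contained in $\Psi_B$. By the volume bound it can be chosen with at most $(3T)^{d+1}$ points. Each net point gives an *invariant test* $g=(B,\psi,a)$ with initial weight $w_1(g)=w_{\rm inv}$. When $B\subseteq S_t$, its multiplier is
$$\mu_{t,g}(z,i)=1+\frac{(a-b)(\psi(i)-b)}{4(a+b+2/T)},\qquad\text{where } b=\langle z,\psi\rangle.\tag{4.1}$$

Each $S^\circ\subseteq[n]$ and $q\in[T]$ gives a *reward test* $g=(S^\circ,q)$ with initial weight $w_1(g)=w_{\rm rew}$. When $S_t\ne S^\circ$, its multiplier is
$$\mu_{t,g}(z,i)=1+\frac{\langle z,\bar r_t\rangle-\bar r_t(i)}{2\sqrt q}.\tag{4.2}$$

In all other cases the multiplier is $1$. Every multiplier lies in $[1/2,3/2]$, is continuous in $z$, and has mean one when $i\sim z$. The initial weights sum to at most one.

---

**Algorithm 1** Optimism with Calibrated Forecasts (OCF)

For $t=1,\dots,T$:

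1. Choose $S\in\mathcal S_t$, $c\in\mathbb R$, and $(\psi_B,a_B)\in\mathcal C_{t,B}$ for each $B\subseteq S$, to maximize $c+\sum_{B\subseteq S}a_B$ subject to
$$c+\sum_{B\subseteq S}\psi_B(i)\le r_t(S,i)\quad(i\in S),\qquad \sum_{B\subseteq S}a_B\le A.$$
Denote the solution by $S_t,c_t,(\psi_{t,B},a_{t,B})$.
2. Choose a distribution $z_t$ on $S_t$ such that
$$\sum_gw_t(g)\,\mu_{t,g}(z_t,i)\le\sum_gw_t(g)\qquad\text{for every } i\in S_t.$$
3. Play $S_t$ and observe $y_t$.
4. For every test $g$, set $w_{t+1}(g)=w_t(g)\,\mu_{t,g}(z_t,y_t)$.

---

Step 1 is feasible, since $c$ and all the pairs may be set to zero. Its maximum is attained because the sets $\mathcal C_{t,B}$ are compact. Appendix D shows that step 2 always has a solution.

## 5 Regret Analysis

**Theorem 2.** *Suppose the GIC holds. For a universal constant $C$, let*
$$\Gamma=C\big(ANd^2\log^3(nNT/\delta)+n\big).$$
*With probability at least $1-\delta$, OCF satisfies $R(T)\le\sqrt{\Gamma T}$. If one fixed menu is optimal on every trial and every other available menu is worse by at least $\Delta>0$, then on the same event $R(T)\le\Gamma/\Delta$.*

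*In particular, with $\delta=1/(2T)$ and the parameters of Lemma 1, the following bounds hold under every Markov chain choice model.*

*(a) For arbitrary menu families and rewards,*
$$\mathbf E[R(T)]=O\big(n^2\sqrt{kT}\,\log^{3/2}(nT)\big).$$

*(b) For assortment problems,*
$$\mathbf E[R(T)]=O\big(n^{3/2}\sqrt T\,\log^{3/2}(nT)\big).$$

*(c) For assortment problems in which the columns of $\rho$ lie in a known subspace of dimension $D$,*
$$\mathbf E[R(T)]=O\big(D\sqrt{nT}\,\log^{3/2}(nT)\big).$$

**Remark 1** (Computation). OCF uses exponentially many tests, optimizes over menus, and solves a fixed-point problem. Polynomial time should not be expected in general, because the constrained problem is APX-hard even for a known chain [8].

**Discussion.** Part (b) matches Theorem 1 up to logarithmic factors when $k=\Theta(n)$, within the range of that theorem. Part (c) with $D=1$ recovers the optimal MNL rate up to logarithmic factors, with no restriction on the MNL weights. The bounds require no lower bound on any arrival, transition or no-purchase probability. The learner also never needs to play a menu outside $\mathcal S_t$ in order to explore.

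**Proof Ideas.** Think of each test as a gambler whose wealth is its weight. A test close to a true invariant makes money whenever the forecast violates that invariant. Step 2 prevents the total wealth from growing, so the cumulative violation must be small. The next lemma makes this precise.

**Lemma 2** (Calibration). *Let $\Lambda=2\log(1/w_{\rm rew})+\log(1/\delta)$. Under any choice model, with probability at least $1-\delta$, both of the following hold.*

*(i) For all $B$ and $t\le T$, every invariant at $B$ belongs to $\mathcal C_{t,B}$.*

*(ii) For every $S^\circ\subseteq[n]$, writing $T^\circ=|\{t\le T:S_t\ne S^\circ\}|$,*
$$\sum_{t:\,S_t\ne S^\circ}\langle z_t-P_{S_t},\bar r_t\rangle\le4\sqrt{\Lambda T^\circ}.$$

By (i), the value in step 1 is at least the optimal reward. By (ii), the forecast rewards are collected on average. It remains to compare the value in step 1 with the forecast reward. They can differ substantially only if the forecast violates a plausible invariant, and in dimension $d$ this cannot happen often.

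**Lemma 3** (Few violations). *For every $B\in\mathcal B$, on every run of OCF,*
$$\sum_{t:\,B\subseteq S_t}\Big(\sqrt{a_{t,B}}-\sqrt{\langle z_t,\psi_{t,B}\rangle}\Big)_+^2\le1+(9\beta\log T+1)D_0,$$
*where $D_0=(d+1)\log(1+nT^3)/\log(3/2)$.*

## 6 Conclusion

Under every irreducible Markov chain choice model, the best constrained menu can be learned with regret $\mathrm{poly}(n)\cdot\tilde O(\sqrt T)$. For large horizons and the worst capacity, the minimax assortment regret is $\tilde\Theta(n^{3/2}\sqrt T)$.

Three questions remain open. For small $k$, our assortment bounds differ by a factor of up to $\sqrt n$, apart from logarithms. We do not know whether Theorem 2(a) is tight. Finally, we do not give a polynomial-time algorithm for the unconstrained assortment problem, where optimization for a known chain is tractable.

# Supplementary Material

## A Organization

Appendix B proves Lemma 1, and Appendix C proves Theorem 1. Appendix D proves that forecasts exist and establishes Lemma 2. Appendix E proves Lemma 3 and Theorem 2.

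## B Markov Chain Models Satisfy GIC (Lemma 1)

We use one classical fact about electrical networks.

**Fact 1** (Foster [15]). *Consider a connected undirected graph on $v$ vertices with nonnegative edge weights $w_{jl}$. Define the effective resistance $R_{jl}$ by*
$$\frac1{R_{jl}}=\min\Big\{\sum_{\{i,i'\}}w_{ii'}(u_i-u_{i'})^2:\ u_j=1,\ u_l=0\Big\}.$$
*Then $\sum_{\{j,l\}}w_{jl}R_{jl}=v-1$.*

*Proof of Lemma 1.* A singleton menu needs only the constant $c$. Fix a menu $S$ with $|S|\ge2$ and a function $r:S\to[0,1]$.

Let $Q$ be the transition matrix of the chain observed only at its visits to $S$. It is irreducible, with a positive stationary distribution $\pi$. For $u:S\to\mathbb R$, put
$$(\mathcal Lu)_i=\pi_i\Big(u_i-\sum_{i'\in S}Q_{ii'}u_{i'}\Big).$$
By stationarity, the entries of $\mathcal Lu$ sum to zero. By irreducibility, $\mathcal Lu=0$ exactly when $u$ is constant.

For distinct $j,l\in S$, restrict $K^{jl}$ to $S$. The strong Markov property shows that $\mathcal LK^{jl}$ vanishes outside $\{j,l\}$. Hence
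$$\mathcal LK^{jl}=C_{jl}(e_j-e_l),\qquad C_{jl}=\pi_j\sum_{i\in S}Q_{ji}\big(1-K^{jl}(i)\big)\ge\pi_jQ_{jl}.\tag{B.1}$$
We have $C_{jl}>0$ because $K^{jl}$ is not constant on $S$. We also have $C_{jl}=C_{lj}$ because $K^{jl}+K^{lj}=\mathbf 1$.

**Part (a).** Stationarity gives $\sum_{l\ne j}\pi_lQ_{lj}=\pi_j(1-Q_{jj})$. Comparing coordinates, we obtain
$$\mathcal Lr=\sum_{j\ne l}\pi_lQ_{lj}\,r_j\,(e_j-e_l),$$
where the sum is over ordered pairs in $S$. Put $\gamma_{jl}=\pi_lQ_{lj}/C_{jl}$, which lies in $[0,1]$ by (B.1) and symmetry. Then $r$ and $\sum_{j\ne l}\gamma_{jl}r_jK^{jl}$ have the same image under $\mathcal L$. So, for some constant $c$, we have on $S$
$$r=c+\sum_{\{j,l\}\subseteq S}\psi_{\{j,l\}},\qquad \psi_{\{j,l\}}=\gamma_{jl}r_jK^{jl}+\gamma_{lj}r_lK^{lj}.$$

Each $\psi_{\{j,l\}}$ takes values in $[0,1]$ on all of $[n]$, since $K^{jl}+K^{lj}=\mathbf 1$. By (2.1), it defines an invariant at $\{j,l\}$ with $a_{\{j,l\}}\le\gamma_{jl}+\gamma_{lj}$.

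To bound the sum of these numbers, let $w_{jl}=(\pi_jQ_{jl}+\pi_lQ_{lj})/2$. This network on $S$ is connected. By (B.1) and stationarity,
$$C_{jl}=\langle K^{jl},\mathcal LK^{jl}\rangle=\sum_{\{i,i'\}\subseteq S}w_{ii'}\big(K^{jl}(i)-K^{jl}(i')\big)^2\ge\frac1{R_{jl}}.$$
Therefore $\gamma_{jl}+\gamma_{lj}=2w_{jl}/C_{jl}\le2w_{jl}R_{jl}$. Fact 1 now gives
$$\sum_{\{j,l\}\subseteq S}a_{\{j,l\}}\le2(|S|-1).$$
Applying this to an optimal menu proves (a).

**Part (b).** Suppose $o\in S$ and $r_o=0$, and put $\alpha_j=(\mathcal Lr)_j/C_{jo}$. Then, on $S$,
$$r=\sum_{j\in S\setminus\{o\}}\alpha_jK^{jo}.\tag{B.2}$$
Indeed, the images of the two sides under $\mathcal L$ agree outside $o$, and hence everywhere. The two sides thus differ by a constant, and both vanish at $o$.

Take $S$ to be an inclusion-minimal optimal menu. We claim that every $\alpha_j$ is nonnegative.

If all arms other than $o$ have the same reward, then $(\mathcal Lr)_j=\pi_jQ_{jo}r_j\ge0$.

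Otherwise, $S\setminus\{j\}$ is available and strictly worse than $S$. Deleting $j$ affects only the users who would have chosen $j$. Such a user now chooses $l$ with probability $Q_{jl}/(1-Q_{jj})$. Thus
$$0<f_t(S)-f_t(S\setminus\{j\})=P_{j|S}\,\frac{(\mathcal Lr)_j}{\pi_j(1-Q_{jj})},$$
which proves the claim.

Evaluating (B.2) at $j$ now gives $\alpha_j\le r_j\le1$. Hence $(\alpha_jK^{jo},\,\alpha_jP_{j|\{j,o\}})$ is an invariant at $\{j,o\}$. By (B.2) and (2.1), the second coordinates of these invariants sum to $f_t(S)\le1$. This proves (b).

Finally, $K^{jo}$ agrees with $\rho K^{jo}$ outside $\{j,o\}$. It therefore lies in the span of $e_j$, $e_o$ and the columns of $\rho$, which proves the last assertion. ∎

## C Proof of Lower Bound (Theorem 1)

Throughout, $n$ is sufficiently large. We may assume that the algorithm has expected regret at most $n^{3/2}\sqrt T$ under every Markov chain model, since otherwise there is nothing to prove.

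### C.1 The instances

Let $m=\lfloor n/4\rfloor$. We will later choose an integer $1\le s\le\min(k-2,m)$ and a number $0<\epsilon\le n/\sqrt T$.

Besides $o$, take disjoint sets of $m$ *premium* arms, $m$ *basic* arms and $F=k-2-s$ *filler* arms. Any remaining arms have initial probability zero and move to $o$. From $o$, the chain moves to a uniformly random arm.

A premium arm moves to $o$ with probability $\eta$, and otherwise to a uniformly random premium arm. Put $\gamma=1/(8n)$. By continuity, we can choose $\eta\in(0,1)$ so that a walk from one premium arm hits a specified other premium arm before $o$ with probability $1-\gamma$. The $m\times m$ matrix of these hitting probabilities, and its inverse, are
$$H=\gamma I+(1-\gamma)\mathbf 1\mathbf 1^\top,\qquad H^{-1}=\frac1\gamma\Big(I-\frac{1-\gamma}{\gamma+(1-\gamma)m}\mathbf 1\mathbf 1^\top\Big).$$
In particular, $\|H^{-1}v\|_\infty\le16n\|v\|_\infty$.

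An instance is specified by numbers $\sigma_{ip}\in[-1,1]$, one for each basic arm $i$ and premium arm $p$. Write $\sigma_i=(\sigma_{ip})_p$.

- Each basic or filler arm has initial probability $1/(2n)$.
- The premium arms have initial probabilities $\frac1{4m}\mathbf 1+\epsilon H^{-1}\sum_i\sigma_i$. The remaining initial mass is at $o$.
- Basic arm $i$ moves to the premium arms with probabilities $\frac1{2m}\mathbf 1-2n\epsilon H^{-1}\sigma_i$, and otherwise to $o$.
- Filler arms move to $o$.

Put $\zeta=4n^3\epsilon$. Since $T\ge n^{25}$, we have $\zeta\le1/(32n)$. The two displayed probability vectors have relative perturbations at most $\zeta$ and $4\zeta$, respectively. So this is a valid irreducible chain.

Suppose the menu contains the set $J$ of basic arms. The probabilities that the walk, before stopping, enters the premium set at each of its arms form the vector
$$\nu(J)=\frac1{4m}\Big(1+\frac{m-|J|}n\Big)\mathbf 1+\epsilon H^{-1}\sum_{i\in J}\sigma_i.\tag{C.1}$$

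Let $P^\sigma$ denote the resulting choice model. At $\sigma=0$, the entries of $\nu(J)$ sum to a number in $[1/4,5/16]$. Basic and filler arms have total initial mass at most $3/8$, so $P^0_{o|S}\ge5/16$.

Each offered basic or filler arm is chosen with probability exactly $1/(2n)$. The premium choice probabilities are nonnegative linear combinations of the entries of $\nu(J)$, with coefficients independent of $\sigma$. Each entry of $\nu(J)$ has relative perturbation at most $\zeta$, so the probability of $o$ changes by at most $5\zeta/16$. Thus
$$|P^\sigma_{i|S}-P^0_{i|S}|\le\zeta P^0_{i|S}\qquad\text{for all } i \text{ and all menus } S\ni o.\tag{C.2}$$

### C.2 Reduction to regular menus

Call a menu *regular* if it consists of $o$, all the fillers, one premium arm $p$, and a set $J$ of $s$ basic arms. It has exactly $k$ arms. By (C.1),
$$P^\sigma_{p|S}=(H\nu(J))_p=b_0+\epsilon\sum_{i\in J}\sigma_{ip},\tag{C.3}$$
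where $b_0\ge(1-\gamma)/4$ is independent of $p$, $J$ and $\sigma$. The menu earns $(k-2)/(2n)+P^\sigma_{p|S}$. Each of $p$ and $o$ is chosen with probability at least $1/5$.

We now compare menus at $\sigma=0$. A menu with $a$ basic arms and $f$ fillers earns at most
$$\frac14+\frac{m+a+2f}{4n}.$$
A regular menu comes within $\gamma$ of this bound, with $(a,f)=(s,F)$.

An irregular menu with a premium arm has $a+f\le s+F$, $f\le F$ and $(a,f)\ne(s,F)$. Hence $a+2f\le s+2F-1$, and it loses at least $1/(4n)-\gamma=1/(8n)$ against a regular menu. A menu with no premium arm loses at least $b_0-1/(2n)\ge1/(8n)$. By (C.2), under every $\sigma$, each irregular trial has regret at least $1/(16n)$.

The expected number of irregular trials is therefore at most $16n^{5/2}\sqrt T$. Define the *surrogate environment* for $\sigma$ to answer regular menus from $P^\sigma$ and irregular menus from $P^0$. By (C.2) and the inequality $\mathrm{KL}\le\chi^2$, we have $\mathrm{KL}(P_S^\sigma\|P_S^0)\le\zeta^2$. The chain rule bounds the divergence of the true history from the surrogate history by
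$$16n^{5/2}\sqrt T\,\zeta^2\le256\,n^{21/2}/\sqrt T\le256/n^2.$$
By Pinsker's inequality, passing between the true and surrogate environments changes the probability of any event by at most $0.01$.

### C.3 The first term

Take $s=1$ and $\epsilon=m/(10\sqrt T)$. There are $m^2$ regular menus. Under $\sigma=0$, one of them is played at most $T/m^2$ times in expectation. Let $i$ be its basic arm and $p$ its premium arm. Set $\sigma_{ip}=1$ and all other entries to zero.

The surrogate for this $\sigma$ differs from the environment $\sigma=0$ only on this menu, where the divergence is at most $10\epsilon^2$ per trial. The total divergence is at most $0.1$, so the total variation distance is at most $0.23$.

Under the true instance $\sigma$, the menu is therefore played more than $T/2$ times with probability at most $2/m^2+0.24\le1/2$. Every other menu has regret at least $\epsilon$. Hence
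$$\mathbf E[R(T)]\ge\epsilon T/4=m\sqrt T/40.$$

### C.4 The second term

Take
$$M=\lceil\log_2n\rceil+5,\qquad s=\min\Big(k-2,\Big\lfloor\frac m{2M}\Big\rfloor\Big),\qquad T_0=\Big\lceil\frac{10T}m\Big\rceil,\qquad\epsilon=\frac1{\sqrt{40T_0}}.$$
For $U$ uniform on $\{0,\dots,M-1\}$, let $\pi_0$ be the law of $\cos((2U+1)\pi/M)$ and let $\pi_1$ be the law of $\cos(2U\pi/M)$.

A trigonometric polynomial of degree below $M$ has the same average over any $M$ equally spaced angles. So $\pi_0$ and $\pi_1$ have equal moments of every order below $M$. On the other hand, $\pi_1$ has mass $1/M$ at $1$, whereas every point in the support of $\pi_0$ is at most $\cos(\pi/M)\le1-2/M^2$.

Draw all entries of $\sigma$ independently from $\pi_0$ and run the surrogate. Some premium arm $p$ appears in at most $T/m$ regular trials in expectation. Let $\mathcal E$ be the event that it appears in at most $T_0$ regular trials. By Markov's inequality, $\Pr(\mathcal E)\ge0.9$.

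We show that drawing column $p$ from $\pi_1$ instead barely changes this probability. Modify the surrogate so that, after the first $T_0$ regular trials containing $p$, any further such trial is answered from $P^0$. This does not change the probability of $\mathcal E$.

Fix every entry of $\sigma$ except $u=\sigma_{ip}$. By (C.3), the likelihood ratio of the history relative to $u=0$ is
$$\prod_{v=1}^{T_0}(1+u\xi_v).$$
Here $\xi_v$ refers to the $v$-th regular trial containing $p$. It is zero if that trial does not occur or its menu omits $i$. Otherwise it equals $\epsilon/P_{p|S}$ if $p$ is chosen, $-\epsilon/P_{o|S}$ if $o$ is chosen, and zero if another arm is chosen, with probabilities evaluated at $u=0$. Under $u=0$, the $\xi_v$ are martingale differences with conditional variance at most $10\epsilon^2$.

Let $X_{q,v}$ be the coefficient of $u^q$ in the product of the first $v$ factors. Then
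$$X_{q,v}=X_{q,v-1}+\xi_vX_{q-1,v-1},$$
and the two summands are orthogonal. By induction,
$$\mathbf E_{u=0}[X_{q,T_0}^2]\le\binom{T_0}q(10\epsilon^2)^q\le4^{-q}.$$
Consequently $\Pr_u(\mathcal E)=\sum_qc_qu^q$ with $|c_q|\le2^{-q}$.

Changing the law of $u$ from $\pi_0$ to $\pi_1$ thus changes the probability of $\mathcal E$ by at most $2\sum_{q\ge M}2^{-q}=4\cdot2^{-M}$. Changing the $m$ entries of column $p$ one at a time costs at most $4m2^{-M}\le1/32$ in total. Under the resulting prior and the true environment, $\Pr(\mathcal E)\ge0.85$.

By Chebyshev's inequality, with probability at least $0.9$, column $p$ has at least $m/(2M)\ge s$ entries equal to $1$. In that case, every regular menu without $p$ has regret at least $2s\epsilon/M^2$. So does every irregular menu, since $2s\epsilon/M^2\le1/(16n)$. On $\mathcal E$, such menus are played at least $T-T_0\ge T/2$ times.

The expected regret under the prior is therefore at least
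$$0.75\,\frac{s\epsilon T}{M^2}=\Omega\Big(\frac{k\sqrt{nT}}{\log^3n}\Big),$$
where we used $s=\Omega(k/M)$ and $\epsilon=\Theta(\sqrt{n/T})$. Some instance attains this bound. The larger of this bound and the one in Section C.3 is at least half their sum, which proves the theorem. ∎

## D Calibration of the Forecasts (Lemma 2)

**Existence of a forecast.** Fix a trial. For a distribution $z$ on $S_t$, put
$$v_i(z)=\sum_gw_t(g)\big(\mu_{t,g}(z,i)-1\big).$$
These functions are continuous, and $\sum_iz_iv_i(z)=0$. By Brouwer's theorem, the map
$$z_i\longmapsto\frac{z_i+v_i(z)_+}{1+\sum_jv_j(z)_+}$$
has a fixed point. At that point, $v_i(z)_+=z_i\sum_jv_j(z)_+$. If the sum were positive, then $v_i(z)>0$ for every $i$ with $z_i>0$, contradicting $\sum_iz_iv_i(z)=0$. So $v_i(z)\le0$ for every $i$, as step 2 requires.

*Proof of Lemma 2.* The total weight never exceeds one. Hence, for every test $g$,
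$$\prod_{t=1}^T\mu_{t,g}(z_t,y_t)\le1/w_1(g).\tag{D.1}$$

Write $\mu_{t,g}(z_t,y_t)=1+u_{t,g}$. Let $\mathbf E_t$ denote expectation conditional on everything before $y_t$ is drawn, and put
$$\chi_{t,g}=\mathbf E_t[u_{t,g}]-2\mathbf E_t[u_{t,g}^2].$$
For $u\ge-1/2$ we have $1/(1+u)\le1-u+2u^2$. Thus $\mathbf E_t[1/(1+u_{t,g})]\le e^{-\chi_{t,g}}$, and
$$\mathbf E\Big[\prod_{t=1}^T\frac{e^{\chi_{t,g}}}{1+u_{t,g}}\Big]\le1.$$
Apply Markov's inequality with failure probability $\delta w_1(g)$, take a union bound over tests, and use (D.1). With probability at least $1-\delta$,
$$\sum_{t=1}^T\chi_{t,g}\le2\log\frac1{w_1(g)}+\log\frac1\delta\qquad\text{for every test } g.\tag{D.2}$$
We work on this event.

**Part (i).** Let $(\psi,a)$ be an invariant at $B$, and let $g=(B,\psi',a')$ be a test within distance $1/T$ of it. On a trial with $B\subseteq S_t$, put
$$b=\langle z_t,\psi\rangle,\qquad b'=\langle z_t,\psi'\rangle,\qquad\eta=\frac{a'-b'}{4(a'+b'+2/T)},\qquad G_t=\frac{(a'-b')^2}{a'+b'+2/T}.$$
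We have $|\mathbf E_t[\psi'(y_t)]-a'|\le2/T$ and $|\eta|\le1/4$. Also, $(x-y)^2\le x+y$ for $x,y\in[0,1]$. Therefore
$$\mathbf E_t[u_{t,g}]\ge\frac{G_t}4-\frac1{2T},\qquad \mathbf E_t[u_{t,g}^2]\le\eta^2\Big(a'+b'+\frac2T\Big)=\frac{G_t}{16}.$$
It follows that $G_t\le8\chi_{t,g}+4/T$.

Next, $G_t\ge h(a'+1/T,\,b'+1/T)$. Both $\sqrt{a'+1/T}-\sqrt a$ and $\sqrt{b'+1/T}-\sqrt b$ lie in $[0,\sqrt{2/T}]$. Hence
$$h(a,b)\le2G_t+4/T\le16\chi_{t,g}+12/T.$$
On all other trials $\chi_{t,g}=0$. Summing and using (D.2) gives
$$\sum_{t\le T:\,B\subseteq S_t}h(a,\langle z_t,\psi\rangle)\le\beta.$$
The terms are nonnegative, so every partial sum is also at most $\beta$. This proves (i).

**Part (ii).** For $g=(S^\circ,q)$ and a trial with $S_t\ne S^\circ$,
$$\chi_{t,g}\ge\frac{\langle z_t-P_{S_t},\bar r_t\rangle}{2\sqrt q}-\frac1{2q}.$$
By (D.2), the sum in (ii) is at most $2\Lambda\sqrt q+T^\circ/\sqrt q$ for every $q\in[T]$.

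If $T^\circ\ge\Lambda$, take $q=\lceil T^\circ/\Lambda\rceil$. This gives the bound $(2\sqrt2+1)\sqrt{\Lambda T^\circ}\le4\sqrt{\Lambda T^\circ}$. Otherwise, the sum is at most $T^\circ\le\sqrt{\Lambda T^\circ}$. ∎

## E Proof of Regret Bound for OCF

For $B\subseteq S_t$, write
$$\varepsilon_{t,B}=\Big(\sqrt{a_{t,B}}-\sqrt{\langle z_t,\psi_{t,B}\rangle}\Big)_+.$$

*Proof of Theorem 2.* Work on the event of Lemma 2. By part (i) and the GIC, an optimal menu together with its invariants is feasible in step 1. Thus
$$\max_{S\in\mathcal S_t}f_t(S)\le c_t+\sum_{B\subseteq S_t}a_{t,B}.$$
Averaging the reward constraint of step 1 under $z_t$ gives
$$\langle z_t,\bar r_t\rangle\ge c_t+\sum_{B\subseteq S_t}\langle z_t,\psi_{t,B}\rangle.$$
Subtract these inequalities. Since $a-b\le2\sqrt a(\sqrt a-\sqrt b)_+$, the Cauchy–Schwarz inequality yields
$$\max_{S\in\mathcal S_t}f_t(S)-\langle z_t,\bar r_t\rangle\le2\sum_{B\subseteq S_t}\sqrt{a_{t,B}}\,\varepsilon_{t,B}\le2\Big(A\sum_{B\subseteq S_t}\varepsilon_{t,B}^2\Big)^{1/2}.\tag{E.1}$$

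Put $L=\log(nNT/\delta)$. Then $\beta=O(dL)$, $D_0=O(dL)$ and $\Lambda=O(n+L)$. Lemma 3 gives
$$\sum_t\sum_{B\subseteq S_t}\varepsilon_{t,B}^2=O(Nd^2L^3).$$
Sum (E.1) over the trials with $S_t\ne S^\circ$, apply Cauchy–Schwarz again, and add the inequality of Lemma 2(ii). For a sufficiently large universal constant $C$, we obtain
$$\sum_{t:\,S_t\ne S^\circ}\Big(\max_{S\in\mathcal S_t}f_t(S)-f_t(S_t)\Big)\le\sqrt{\Gamma T^\circ}\qquad\text{for every } S^\circ\subseteq[n].$$

Taking $S^\circ=\emptyset$ gives $R(T)\le\sqrt{\Gamma T}$. Under the gap assumption, take $S^\circ$ to be the optimal menu. The left side is then $R(T)$, and $T^\circ\le R(T)/\Delta$. Hence $R(T)\le\Gamma/\Delta$.

Finally, Lemma 1 supplies the following parameters.

| Case | $N$ | $d$ | $A$ |
|---|---|---|---|
| (a) | $\binom n2$ | $n$ | $2(k-1)$ |
| (b) | $n-1$ | $n$ | $1$ |
| (c) | $n-1$ | $D+2$ | $1$ |

With $\delta=1/(2T)$, the failure event adds at most $1/2$ to the expected regret. This proves (a)–(c). ∎

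### E.1 Proof of Lemma 3

Fix $B$, consider only the trials with $B\subseteq S_t$, and omit $B$ from the notation. Fix $v\in[1/T,1]$, and call a trial *large* if $\varepsilon_t^2\ge v$. We claim that there are at most $(9\beta/v+1)D_0$ large trials.

Let $W=E_B+\operatorname{span}(\mathbf 1)$, which has dimension at most $d+1$. Let $\phi_s$ be the orthogonal projection of $z_s$ onto $W$, so $\|\phi_s\|_2\le1$. On a large trial we have $a_t\ge v$. The vector
$$\theta_t=\frac{\psi_t-a_t\mathbf 1}{\sqrt{a_t}}\in W$$
then satisfies
$$\|\theta_t\|_2^2\le nT,\qquad\langle\phi_t,\theta_t\rangle^2\ge\varepsilon_t^2\ge v.\tag{E.2}$$

For an earlier trial $s$, put $b=\langle z_s,\psi_t\rangle$. If $b\le4a_t$, then
$$\langle\phi_s,\theta_t\rangle^2=\frac{(b-a_t)^2}{a_t}\le9h(a_t,b).$$
If $b>4a_t$, then $h(a_t,b)\ge a_t\ge v$. Since $(\psi_t,a_t)\in\mathcal C_{t,B}$, the two cases together give
$$\sum_{s<t}\min\{\langle\phi_s,\theta_t\rangle^2,v\}\le9\beta.\tag{E.3}$$

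Place the large trials, in order, into $\lfloor9\beta/v\rfloor+1$ bins. When trial $t$ arrives, some bin contributes less than $v$ to the sum in (E.3). No term in that bin is truncated, so
$$\sum_{s\text{ in the bin}}\langle\phi_s,\theta_t\rangle^2<v.$$
Put $t$ in that bin.

Just before this insertion, consider the following operator on $W$:
$$V=\frac1{nT^2}I+\sum_{s\text{ in the bin}}\phi_s\phi_s^\top.$$
By (E.2), $\theta_t^\top V\theta_t\le1/T+v\le2v$. Cauchy–Schwarz and (E.2) then give $\phi_t^\top V^{-1}\phi_t\ge1/2$. So each insertion multiplies $\det V$ by at least $3/2$.

Over the whole run, the determinant of a bin grows by a factor of at most $(1+nT^3)^{d+1}$. Each bin therefore contains at most $D_0$ trials, which proves the claim.

Since $0\le\varepsilon_t\le1$, we conclude that
$$\sum_t\varepsilon_t^2=\int_0^1\big|\{t:\varepsilon_t^2\ge v\}\big|\,dv\le1+\int_{1/T}^1\Big(\frac{9\beta}v+1\Big)D_0\,dv\le1+(9\beta\log T+1)D_0.\qquad\blacksquare$$
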